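# Tight Bounds for One-Sided Testing of Eulerian Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the orientation model, a tester knows an undirected graph with $m$ edges and maximum degree $\Delta$, and it queries the directions of single edges. Fischer, Lachish, Matsliah, Newman and Yahalom studied how many queries are needed to test whether the orientation is Eulerian. For one-sided error and bounded degree, they left a gap between $\Omega(\log m)$ and $\tilde O(m^{2/3})$. We determine the one-sided query complexity up to polylogarithmic factors, for every $\Delta\ge4$ and every fixed distance parameter $\varepsilon\le 1/4$. It is $\tilde\Theta(\sqrt{\Delta m})$ for non-adaptive testers and $\tilde\Theta(\Delta+\Delta^{1/4}\sqrt m)$ for adaptive testers. The upper bounds share a viewpoint with coresets for Item Response Theory. The unknown input only flips the signs of the rows of a known regression matrix, so one set of rows can serve all inputs. The upper bounds extend to prescribed degrees and to perfect matchings in regular bipartite graphs.

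## 1 INTRODUCTION

An orientation of a graph is *Eulerian* if every vertex has as many incoming as outgoing edges. In the *orientation model* (Halevy et al., 2005), the undirected graph is known and only the directions are hidden. A tester must distinguish Eulerian orientations from those that need at least $\varepsilon m$ reversals to become Eulerian. It has *one-sided error* if it never rejects an Eulerian orientation, so that every rejection comes with a proof.

Although the property is defined by local constraints, checking random vertices is not enough. On a long cycle, two unbalanced vertices can force half of the edges to be reversed. A tester can also inspect cuts, since an Eulerian orientation crosses every cut equally often in both directions. However, there are exponentially many cuts, and which of them are violated depends on the hidden input.

Fischer et al. (2012) gave an adaptive one-sided tester with $O((\Delta m\log m)^{2/3}/\varepsilon^{4/3})$ queries. For bounded degree, their one-sided lower bounds are $\Omega(m^{1/4})$ without adaptivity and $\Omega(\log m)$ with it. This left open both the right exponent and the role of adaptivity.

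Our view of the input as a sign pattern comes from the work of Frick, Krivošija and Munteanu (2024) on Item Response Theory (IRT). They solve many regression problems whose matrices differ only in the signs of their rows. They select rows using quantities that are invariant under sign flips, and a balance parameter $\mu$ makes this one selection valid for all the problems. We observe that the distance to being Eulerian is given by such a regression problem, with the orientation as the sign pattern.

### 1.1 Our Contributions

Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $m$.

1. We give a non-adaptive one-sided tester with $O(\sqrt{\Delta m\log m}/\varepsilon)$ queries, and an adaptive one with $\tilde O(\Delta+\Delta^{1/4}\sqrt m/\varepsilon)$ queries. Both have polynomial-time versions.
2. We prove that both are optimal up to polylogarithmic factors, for all $4\le\Delta\le m$ and fixed $\varepsilon\le1/4$.
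3. We extend the testers to prescribed degrees. As a consequence, one-sided testing of perfect matchings in 4-regular bipartite graphs takes $\tilde\Theta(\sqrt m)$ queries.
4. We show that adaptive two-sided testers need $\Omega(\sqrt{\log m})$ queries on general graphs.

### 1.2 Related Work

**Testing Orientations.** The closest work is Fischer et al. (2012). Besides the bounds above, they proved a one-sided lower bound of $\Omega(m)$ for unbounded degree, and they gave sublinear two-sided testers. Their two-sided lower bounds, which hold already for bounded degree, are $\Omega(\sqrt{\log m/\log\log m})$ without adaptivity and $\Omega(\log\log m)$ with it. We reuse their ideas of cutting the graph into expanders, reading the cut edges, and searching for unbalanced vertices by sampling. The new ingredient in our upper bounds is Lemma 3.2, which shows that a partition fixed in advance suffices. Newman (2010) surveys the model.

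**Testing Subgraphs.** Goldreich and Ron (2020) introduced the related model in which the input is a subgraph of a known base graph. For bipartite base graphs, degree constraints on a subgraph are the same as degree constraints on an orientation.

**Coresets and Sign Flips.** The parameter $\mu$ is due to Munteanu et al. (2018). Frick et al. (2024) combine it with sign invariance to reuse one coreset across all label vectors. They also bound the $\ell_1$ error of their parameters in terms of $\mu$ and the smallest $\ell_1$ singular value of the matrix. Our Lemmas 2.1 and 3.1 together give a bound of a similar form. Their coresets are random samples that give estimates, whereas one-sided error requires certificates. We therefore choose the rows by a decomposition and prove all statements directly.

## 2 PRELIMINARIES

**The Orientation Model.** Let $G=(V,E)$ be a multigraph with $m\ge2$ edges, without loops or isolated vertices. For $S\subseteq V$ let $\operatorname{vol}(S)=\sum_{v\in S}\deg(v)$. Fix a reference direction for each edge, and let $B\in\mathbb R^{E\times V}$ be the incidence matrix, so that $(B\phi)_e=\phi_{\mathrm{head}(e)}-\phi_{\mathrm{tail}(e)}$. An orientation is a vector $y\in\{-1,1\}^E$, and $(B^Ty)_v$ is the in-degree of $v$ minus its out-degree.

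Given $b\in\mathbb Z^V$, we call $y$ a *$b$-orientation* if $B^Ty=b$. We always assume that one exists. The Eulerian case is $b=0$. Let $\operatorname{dist}(y)$ be the least number of reversals that turn $y$ into a $b$-orientation. We call $y$ *$\varepsilon$-far* if $\operatorname{dist}(y)\ge\varepsilon m$.

An *$\varepsilon$-tester* knows $(G,b)$ and queries entries of $y$. It accepts $b$-orientations and rejects $\varepsilon$-far orientations, each with probability at least $2/3$. It is *one-sided* if it always accepts $b$-orientations, and *non-adaptive* if it chooses all queries before seeing any answer.

**$\mu$-Complexity.** We call $(G,b)$ *$\mu$-complex*, for $\mu\ge1$, if some $z\in\mathbb R^E$ satisfies
$$B^Tz=b,\qquad \|z\|_\infty\le1-1/\mu .$$
In the Eulerian case we take $z=0$ and $\mu=1$.

To relate this to coresets, let $D_y=\operatorname{diag}(y)$ for a $b$-orientation $y$. The entries of $D_yB\phi$ sum to $\langle z,B\phi\rangle$. Hence the $\ell_1$ norms of its positive and negative parts differ by a factor of at most $2\mu-1$, which is the condition of Munteanu et al. (2018).

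**Distance as a Regression Problem.** For any orientation $y$, let $\psi(t)=\min\{t,2-t\}$ and
$$L_y(\phi)=\sum_{e\in E}\psi\big(y_e(B\phi)_e\big)-\langle b,\phi\rangle=m-\|D_yB\phi-\mathbf 1\|_1-\langle b,\phi\rangle .$$

**Lemma 2.1.** *We have $2\operatorname{dist}(y)=\max_\phi L_y(\phi)$. If $(G,b)$ is $\mu$-complex, then every maximizer satisfies $\|B\phi\|_1\le2\mu m$.*

The bound does not involve $y$. Thus one set of functions $\phi$ contains the maximizers for all $2^m$ inputs, and we can plan the queries for this set.

**General One-Sided Testing Framework**

1. Choose a set $F\subseteq E$ without looking at $y$.
2. Query $F$. Reject if no $b$-orientation agrees with the answers.
3. Search for a vertex $v$ with $(B^Ty)_v\ne b_v$. Reject if one is confirmed by querying all its edges, and accept otherwise.

Every tester of this form is one-sided. The check in Step 2 is a maximum flow computation.

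## 3 QUERY BOUNDS FOR ORIENTATIONS

### 3.1 One-Sided Testers

We choose $F$ so that the remaining rows of $B$ are well conditioned in the $\ell_1$ norm. This requirement is invariant under sign flips, since $\|D_yB\phi\|_1=\|B\phi\|_1$. For an incidence matrix, it amounts to the standard decomposition into expanders (cf. Kannan et al., 2004).

**Lemma 3.1.** *For every $\gamma>0$ there is a partition of $V$ with the following properties. The set $F$ of edges between different parts has size at most $2\gamma m\log_2(2m)$. For every $\phi\in\mathbb R^V$ there is $c\in\mathbb R^V$, constant on each part, such that*
$$\sum_v\deg(v)\,|\phi_v-c_v|\le\|B\phi\|_1/\gamma .$$
*A partition with the second property and $|F|=O(\gamma m\log^2m)$ can be computed in polynomial time.*

Suppose that $y$ passes Step 2. The directions on $F$ may still saturate cuts inside the parts, so expansion alone does not provide short paths along which to repair $y$. We avoid this difficulty by splitting the maximizer $\phi$ into a bounded function and a remainder. The bounded function contributes only through unbalanced vertices. The remainder is constant on most of each part, and it is controlled by the $b$-orientation whose existence Step 2 has verified.

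**Lemma 3.2.** *Let $(G,b)$ be $\mu$-complex, and let $F$ be as in Lemma 3.1. If some $b$-orientation agrees with $y$ on $F$, then*
$$\operatorname{dist}(y)^2\le\frac{2\mu m}{\gamma}\,\|B^Ty-b\|_1 .$$

Balancing the size of $F$ against the cost of Step 3 gives our first main result.

**Theorem 3.3.** *Every $\mu$-complex instance $(G,b)$ has*

1. *a non-adaptive one-sided $\varepsilon$-tester with $O(\sqrt{\mu\Delta m\log m}/\varepsilon)$ queries, and*
2. *an adaptive one-sided $\varepsilon$-tester with $\tilde O(\Delta+\Delta^{1/4}\sqrt{\mu m}/\varepsilon)$ queries.*

*Both can be run in polynomial time, at the cost of a factor $O(\sqrt{\log m})$ in the number of queries.*

### 3.2 One-Sided Lower Bounds

The hard graph consists of two hypercubes joined by long wires, all directed the same way. The surplus is absorbed at random vertices of the cubes. We show that a tester must either touch a constant fraction of the parallel paths in the wires, or nearly isolate one of these vertices.

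The main obstacle is that an adaptive tester could follow the flow to the vertex where it ends. To prevent this, we add a random circulation around every square of the cube. An absorbing vertex can then be moved along any unexplored path while the likelihood of the answers changes by only a constant factor.

**Theorem 3.4.** *Let $4\le\Delta\le m$, and let $\varepsilon\le1/4$ be fixed. In the worst case over simple graphs with at most $m$ edges and maximum degree at most $\Delta$, one-sided $\varepsilon$-testing of Eulerian orientations has query complexity*
$$\tilde\Theta\big(\sqrt{\Delta m}\big)\ \text{ without adaptivity},\qquad \tilde\Theta\big(\Delta+\Delta^{1/4}\sqrt m\big)\ \text{ with adaptivity}.$$

Adaptivity thus saves at most a polylogarithmic factor for bounded degree. The saving is largest at $\Delta=m^{2/3}$, where it is $\tilde\Theta(m^{1/6})$.

In the next statement the input is a subset of the edges of a known graph, and a query tests membership.

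**Corollary 3.5.** *In every $k$-regular bipartite graph with $k\ge2$, being a perfect matching has a non-adaptive one-sided $\varepsilon$-tester with $O(k\sqrt{m\log m}/\varepsilon)$ queries. For $k=4$ and $\varepsilon\le1/8$, one-sided testers need $\tilde\Omega(\sqrt m)$ queries in the worst case, even with adaptivity.*

### 3.3 A Two-Sided Lower Bound

For two-sided error, we spread the violation evenly over $\Theta(\log m)$ scales of a diamond graph. An adaptive tester then cannot profit from searching for the right scale. We keep the edge biases bounded by using Riesz products with imaginary coefficients, a device of Salem and Zygmund (1947).

**Theorem 3.6.** *For infinitely many $m$ there is a multigraph with $m$ edges on which every $\frac1{20}$-tester for Eulerian orientations makes $\Omega(\sqrt{\log m})$ queries.*

## 4 CONCLUSIONS

We determined the one-sided query complexity of testing Eulerian orientations as a function of $m$ and $\Delta$, with and without adaptivity. The upper bounds rest on viewing an orientation as a sign pattern on a known regression matrix. The bounds are tight only up to polylogarithmic factors, and we do not determine the optimal dependence on $\varepsilon$ or $\mu$. We also do not claim that Theorem 3.6 is tight. Natural next steps are degree constraints with unbounded $\mu$ and perfect matchings in non-bipartite graphs.

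## A OMITTED PROOFS

### A.1 Technical Details on Duality and Decomposition

We use three known results.

- *Integrality of flows.* If a flow problem with integer demands and finite integer lower and upper capacities is feasible, then it has an integer solution of minimum cost.
- *Hoeffding (1963).* A sum of $k$ samples from a population in $[-1,1]$, drawn with or without replacement, deviates from its mean by $s$ or more with probability at most $2e^{-s^2/(2k)}$.
- *Leighton and Rao (1999).* In an $N$-vertex graph with vertex weights, consider the ratio of the size of a cut to the weight of its lighter side. A cut within a factor $O(\log N)$ of the minimum ratio can be found in polynomial time.

**Proof of Lemma 2.1.** Reversing the edges indicated by $x\in\{0,1\}^E$ gives a $b$-orientation exactly when $B^TD_yx=(B^Ty-b)/2$. The right-hand side is integral because a $b$-orientation exists. By integrality of flows,
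$$2\operatorname{dist}(y)=\min\{2\langle\mathbf 1,x\rangle:\ x\in[0,1]^E,\ B^T(y-2D_yx)=b\}.$$
By linear programming duality, this equals
$$\max_\phi\ \sum_e\min_{x_e\in[0,1]}\big[2x_e+y_e(1-2x_e)(B\phi)_e\big]-\langle b,\phi\rangle=\max_\phi L_y(\phi).$$
Next, $\psi(t)\le2-|t|$ and $|\langle b,\phi\rangle|=|\langle z,B\phi\rangle|\le(1-1/\mu)\|B\phi\|_1$. Hence a maximizer satisfies $0\le L_y(\phi)\le2m-\|B\phi\|_1/\mu$. ∎

**Proof of Lemma 3.1.** Start with the single part $V$. As long as some part $R$ has a subset $S$ with
$$\operatorname{vol}(S)\le\operatorname{vol}(R)/2\quad\text{and}\quad|E(S,R\setminus S)|<\gamma\operatorname{vol}(S),$$
split $R$ into $S$ and $R\setminus S$, and charge $\gamma\deg(v)$ to every $v\in S$. Volumes always refer to $G$. Each vertex is charged at most $\log_2(2m)$ times, which gives the bound on $|F|$.

On a final part $R$, let $c$ be a degree-weighted median of $\phi$. For every $t>0$, each of the sets $\{v\in R:\phi_v>c_v+t\}$ and $\{v\in R:\phi_v<c_v-t\}$ has at most half the volume of $R$. Its volume is therefore at most $1/\gamma$ times the number of edges joining it to the rest of $R$. Integrating over $t$ gives
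$$\sum_{v\in R}\deg(v)|\phi_v-c_v|\le\frac1\gamma\sum_{e\subseteq R}|(B\phi)_e| .$$
We sum this over all parts.

For the polynomial-time version, split along the Leighton–Rao cut whenever its ratio is below $\gamma$ times the approximation factor. The final parts have the same expansion, and $|F|$ grows by a factor $O(\log m)$. ∎

### A.2 Omitted Proofs for the Testers

**Proof of Lemma 3.2.** Let $y'$ be a $b$-orientation that agrees with $y$ on $F$, and put $I=\|B^Ty-b\|_1$. We may assume $I>0$. Let $\phi$ maximize $L_y$, and take $c$ from Lemma 3.1. For $T>0$ define
$$g_v=\max\{-T,\min\{T,\phi_v-c_v\}\},\qquad r=\phi-g,\qquad U_T=\{v:|\phi_v-c_v|>T\}.$$
We claim that every edge $e$ satisfies
$$\psi\big(y_e(B\phi)_e\big)\le y_e(Bg)_e+y'_e(Br)_e+2\cdot\mathbf 1[e\text{ meets }U_T].\tag{1}$$
There are three cases.

- If $e\in F$, then $y_e=y'_e$, and (1) follows from $\psi(t)\le t$.
- If $e$ lies inside a part and misses $U_T$, then $r=c$ at both endpoints. Thus $(Br)_e=0$, and (1) again follows from $\psi(t)\le t$.
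- Otherwise $e$ lies inside a part and meets $U_T$. On that part, $g_v$ and $r_v$ are both nondecreasing functions of $\phi_v$. Hence $|(B\phi)_e|=|(Bg)_e|+|(Br)_e|$, and (1) follows from $\psi(t)\le2-|t|$.

Sum (1) over all edges and subtract $\langle b,g+r\rangle$. Since $B^Ty'=b$, the terms involving $r$ cancel. Lemma 2.1 then gives
$$2\operatorname{dist}(y)\le\langle B^Ty-b,g\rangle+2\operatorname{vol}(U_T)\le TI+2\operatorname{vol}(U_T).$$
This holds for every $T>0$. Integrating and applying Lemmas 3.1 and 2.1, we obtain
$$\frac{\operatorname{dist}(y)^2}{I}=\int_0^{2\operatorname{dist}(y)/I}\Big(\operatorname{dist}(y)-\frac{TI}2\Big)dT\le\int_0^\infty\operatorname{vol}(U_T)\,dT=\sum_v\deg(v)|\phi_v-c_v|\le\frac{2\mu m}\gamma .\qquad∎$$

**Proof of Theorem 3.3.** It suffices to consider an $\varepsilon$-far $y$ that passes Step 2. Let
$$\alpha_v=\frac{|(B^Ty)_v-b_v|}{2\deg(v)} .$$
The numerator is an even integer of size at most $2\deg(v)$, so $\alpha_v\in\{0\}\cup[1/\Delta,1]$. We draw each vertex $v$ with probability $\deg(v)/(2m)$. By Lemma 3.2,
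$$\mathbf E[\alpha_v]=\frac{\|B^Ty-b\|_1}{4m}\ge\delta:=\frac{\varepsilon^2\gamma}{8\mu}.$$

*Non-adaptive tester.* Draw $\lceil2/\delta\rceil$ vertices and query all their edges. One of them has $\alpha_v>0$ with probability at least $1-e^{-2}$. The total number of queries is
$$O\big(\gamma m\log m+\Delta+\mu\Delta/(\varepsilon^2\gamma)\big).$$
Choose $\gamma=\varepsilon^{-1}\sqrt{\mu\Delta/(m\log m)}$.

*Adaptive tester.* Let $J=\lceil\log_2\Delta\rceil+1$. For each $j=0,\dots,J-1$, do the following.

1. Draw $\lceil4J/(2^j\delta)\rceil$ vertices.
2. Estimate each of their values $\alpha_v$ within $2^{-j}/3$, with failure probability at most $1/(20m)$ per distinct vertex.
3. Query all edges of the vertex with the largest estimate.

Since $\alpha_v\le\sum_j2^{1-j}\mathbf 1[\alpha_v\ge2^{-j}]$, some $j$ satisfies $\Pr[\alpha_v\ge2^{-j}]\ge2^{j-1}\delta/J$. In that round, with probability at least $1-e^{-2}-1/10>2/3$, such a vertex is drawn and all estimates are accurate. The selected vertex then has $\alpha_v\ge2^{-j}/3>0$.

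An estimate is obtained either by sampling edges or by reading all of them. It costs $\min\{\Delta,O(4^j\log m)\}=O(2^j\sqrt{\Delta\log m})$ queries. Each round therefore costs $O(\Delta+J\sqrt{\Delta\log m}/\delta)$, and the total is
$$\tilde O\big(\gamma m+\Delta+\mu\sqrt\Delta/(\varepsilon^2\gamma)\big).$$
Choose $\gamma=\varepsilon^{-1}\Delta^{1/4}\sqrt{\mu/m}$.

For polynomial time, use the second partition of Lemma 3.1 and divide $\gamma$ by $\sqrt{\log m}$. ∎

### A.3 Constructing the Hard Instances

**Parameters.** Let $d$ be large, $n=2^d$ and $M=20d^4$. Terms $o(1)$ refer to $d\to\infty$. Let $u,W,t$ be positive integers with
$$8M\le W/u\le n,\tag{2}$$
and put $\ell=\lfloor\sqrt{Wn/u}\rfloor\le n$.

**The Graph.** Take two copies $Q,Q'$ of the cube $\{0,1\}^d$, with the same reference directions. Replace each cube edge by a *bundle* of $2W$ parallel edges. Fix distinct cube vertices $a_1,\dots,a_\ell$. For each $i$, join $a_i$ in $Q'$ to $a_i$ in $Q$ by a *wire*, which is a path of length $t$ with every edge repeated $2u$ times. We regard a wire as $2u$ edge-disjoint paths, called *strands*. Call the resulting graph $H$.

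An orientation is *loaded* if all wire edges point towards $Q$. Each of the $t$ cross-sections through all wires is a cut, so half of the wire edges must be reversed to reach an Eulerian orientation. If the wires contain at least half of all edges, every loaded orientation is therefore $1/4$-far.

**Paths and Squares.** Let $P(v,x)$ be the unit flow along the cube path from $v$ to $x$ that corrects the coordinates in increasing order (cf. Valiant and Brebner, 1981). Each cube edge lies on exactly $n$ of these $n^2$ paths. For each square face $C$, let $\chi_C$ be a unit circulation around $C$.

The flow of a closed walk of length at most $3d$ can be written as $\sum_C\zeta_C\chi_C$, with $\zeta$ integral and $\|\zeta\|_1\le9d^2$. To see this, sort the steps of the walk by coordinate, using adjacent swaps. Each swap changes the flow by some $\pm\chi_C$. The sorted walk has zero flow, since every coordinate occurs an even number of times.

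**The Random Orientation.** Choose cube vertices $v_1,\dots,v_\ell$ independently and uniformly. Choose independent integers $\xi_C$ with $\Pr[\xi_C=k]\propto e^{-|k|/(9d^2)}$. This noise hides small shifts, as it does in differential privacy (Dwork et al., 2006). Set
$$f=\sum_{i}P(a_i,v_i)+\sum_C\xi_C\chi_C ,$$
and let $\bar f$ be $f$ clipped entrywise to $[-2M,2M]$.

Direct all wires towards $Q$. Orient the bundles independently and uniformly, subject to the bundle of $e$ having $W+u\bar f_e$ forward edges in $Q$ and $W-u\bar f_e$ forward edges in $Q'$. By (2), $|u\bar f_e|\le W/4$.

Let $\mathcal G$ be the event that $\|f\|_\infty\le M$ and that no cube vertex occurs more than $d$ times among the $v_i$.

**Lemma A.1.** $\Pr[\mathcal G]=1-o(1)$.

*Proof.* There are at most $d^2n$ squares, and $\Pr[|\xi_C|>18d^3]\le2e^{-2d}$. Each edge lies on $d-1$ squares. So with probability $1-o(1)$, the circulations contribute at most $18d^4$ to every edge.

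The number of paths $P(a_i,v_i)$ through a fixed edge is a sum of independent indicators. Its mean is at most $1$, because the $a_i$ are distinct. The same holds for the number of $v_i$ equal to a fixed vertex. Such a sum reaches $d$ with probability at most $1/d!$. A union bound over edges and vertices finishes the proof. ∎

### A.4 Bounding the Probability of Rejection

Fix a deterministic algorithm that makes at most $q$ queries, none of them twice. At any moment, call a cube edge *open* if one of its two bundles has received more than $W/2$ queries. Call a cube vertex $v$ *blocked* if more than $n/3$ of the paths $P(v,x)$ use an open edge.

At most $2q/W$ edges become open, and each lies on $n$ paths. Hence at most $6q/W$ vertices become blocked.

**Lemma A.2.** *Suppose that $q\le u\ell/2$, that $\mathcal G$ holds, and that no $v_i$ is blocked at the end. Then some Eulerian orientation agrees with all answers.*

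*Proof.* Of the $2u\ell$ strands, at most $q$ contain a queried edge. At most $2u\cdot6q/W\le q$ of them end at a blocked vertex. Reverse exactly $u\ell$ of the remaining strands, and let $\rho_j\le2u$ be the number reversed in wire $j$.

We construct a flow $\varphi$ in the cube that avoids open edges, with supply $u$ for each $v_i$ and demand $\rho_j$ at each $a_j$. Pair the units of supply and demand arbitrarily. In a pair $(v_i,a_j)$, neither vertex is blocked. So for at least $n/3$ vertices $x$, both $P(v_i,x)$ and $P(a_j,x)$ avoid open edges. Route the unit as the average of $P(v_i,x)-P(a_j,x)$ over these $x$.

A cube vertex is an endpoint of at most $u(d+2)$ units. Each of the $n^2$ paths thus receives weight at most $3u(d+2)/n$, and each edge carries at most $3u(d+2)\le uM$. By integrality of flows, we may take $\varphi$ integral, with $\|\varphi\|_\infty\le uM$ and $\varphi=0$ on open edges.

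Now give the bundle of $e$ exactly $W+(uf+\varphi)_e$ forward edges in $Q$ and $W-(uf+\varphi)_e$ in $Q'$. Bundles of open edges can stay unchanged. Every other bundle has at most $W/2$ queried edges, and its new count lies in $[3W/4,5W/4]$. So the new counts can be reached without changing any answer.

The flow $uf+\varphi$ has net outflow $u-\rho_j$ at $a_j$ and zero elsewhere. The bundles of $Q$ therefore carry a net amount of $2u-2\rho_j$ away from $a_j$, which is what wire $j$ now delivers. The same holds in $Q'$ with opposite signs. Inner vertices of the wires remain balanced. ∎

For a non-adaptive algorithm, the blocked set does not depend on the input. Hence
$$\Pr[\text{some }v_i\text{ is blocked}]\le 6q\ell/(Wn).\tag{3}$$
For an adaptive algorithm, we need $u$ to be small enough that sampling a bundle reveals little.

**Lemma A.3.** *If $u^2d^7\le W\le n^3$, then for every adaptive algorithm*
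$$\Pr[\text{some }v_i\text{ is blocked at the end}]\le 72q\ell/(Wn)+o(1).$$

*Proof.* For a bundle, let $k^+$ and $k^-$ be the numbers of forward and backward answers so far. Call a partial transcript *typical* if every bundle satisfies
$$|k^+-k^-|\le Y:=4uM+d\sqrt W .$$
Given $f$, the successive answers in a bundle are samples without replacement. After any fixed number of them, the mean of $k^+-k^-$ has absolute value at most $4uM$. We apply Hoeffding's inequality and a union bound over $dn$ bundles and $2W$ sample sizes. All partial transcripts are then typical, except with probability at most $4dnWe^{-d^2/4}=o(1)$.

*Likelihood of one bundle.* Consider a bundle with $k^++k^-\le W/2$ in a typical transcript. If it has $W+x$ forward edges, the log-likelihood of its answers is, up to a term independent of $x$,
$$\Lambda(x)=\sum_{0\le j<k^+}\ln(W+x-j)+\sum_{0\le j<k^-}\ln(W-x-j).$$
For $|x|\le2uM\le W/4$, all arguments are at least $W/4$. In the derivative, pair the first $\min\{k^+,k^-\}\le W/4$ terms of the two sums. This gives
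$$|\Lambda'(x)|\le\frac W4\cdot\frac{32|x|}{W^2}+\frac{4Y}W\le\frac{32uM+4d\sqrt W}{W}.$$
Changing $x$ by $u$ within this range thus changes $\Lambda$ by at most $640d^{-3}+4d^{-5/2}\le1/(2d)$.

*Moving one endpoint.* Fix an index $i$, a typical partial transcript $\tau$, and a vertex $v$ that is not blocked at $\tau$. Let $v'$ be any vertex for which $P(v,v')$ avoids open edges. Write
$$P(a_i,v)+P(v,v')-P(a_i,v')=\sum_C\zeta_C\chi_C,\qquad\|\zeta\|_1\le9d^2 .$$
The map that replaces $v_i=v$ by $v'$ and $\xi$ by $\xi+\zeta$ is injective, and it replaces $f$ by $f+P(v,v')$. It decreases the prior probability by a factor of at most $e$.

If the original outcome lies in $\mathcal G$, neither flow is clipped. At most $2d$ bundles change their count, each by $u$, and none belongs to an open edge. So the likelihood of $\tau$ also decreases by a factor of at most $e$. Therefore
$$\Pr[\tau,\mathcal G,v_i=v]\le e^2\Pr[\tau,v_i=v'].$$
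Averaging over the at least $2n/3$ choices of $v'$ gives
$$\Pr[\tau,\mathcal G,v_i=v]\le\frac{12}n\Pr[\tau].\tag{4}$$

*Summing over time.* The transcript $\tau$ determines the next query. Hence it determines the set $N(\tau)$ of vertices that this query newly blocks. Sum (4) over all typical partial transcripts $\tau$ and all $v\in N(\tau)$. The result is at most $12/n$ times the expected number of blocked vertices, and so at most $72q/(Wn)$. A union bound over $i$ and Lemma A.1 complete the proof. ∎

**Proposition A.4.** *Suppose that a randomized algorithm always accepts Eulerian orientations of $H$, and rejects every loaded orientation with probability at least $2/3$. If it is non-adaptive, or if $u^2d^7\le W\le n^3$, then it makes $\Omega(\sqrt{uWn})$ queries. The bound does not depend on $t$.*

*Proof.* Suppose it makes $q\le\min\{u\ell/2,\ Wn/(288\ell)\}$ queries. There are finitely many Eulerian orientations, so almost every choice of its random bits gives a deterministic algorithm that accepts all of them. By Lemmas A.1 and A.2, together with (3) or Lemma A.3, such an algorithm rejects our random loaded orientation with probability at most $1/4+o(1)$. This is a contradiction. Both terms in the minimum are $\Theta(\sqrt{uWn})$. ∎

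### A.5 Putting Everything Together for One-Sided Testers

**Proof of Theorem 3.4.** The upper bounds are Theorem 3.3 with $\mu=1$. For the lower bounds, let $m$ be large and $\lambda=\log_2m$.

Subdividing every edge once makes a multigraph simple and doubles its size. It preserves the share of the wires, and each query is simulated by one query. It therefore suffices to construct multigraphs with at most $m/2$ edges.

*Large degree.* Join two vertices by $2k$ parallel edges, where $k=\lfloor\Delta/4\rfloor$, and direct them all the same way. This orientation is $1/2$-far, but any $k$ answers extend to an Eulerian orientation. Hence $\Omega(\Delta)$ queries are always needed, as in Fischer et al. (2012). This proves the non-adaptive bound for $\Delta>m/\lambda^{10}$ and the adaptive bound for $\Delta>m^{2/3}/\lambda^{10}$.

*Intermediate degree.* Let $\lambda^{10}\le\Delta\le m/\lambda^{10}$. Put
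$$W=\lfloor\Delta/(3\lambda)\rfloor,\qquad d=\lfloor\log_2(m/(4\Delta))\rfloor,\qquad t=\lceil Wdn/(u\ell)\rceil ,$$
with $u$ chosen below. The cubes have $2Wdn$ edges, and the wires have between $2Wdn$ and $4Wdn$. So $H$ has at most $m/2$ edges and maximum degree at most $3Wd\le\Delta$, and loaded orientations are $1/4$-far. Moreover, $d\to\infty$ and $Wn=\tilde\Omega(m)$.

For non-adaptive testers, take $u=\lfloor W/(8M)\rfloor\ge1$. Then $8M\le W/u\le16M\le n$, and Proposition A.4 gives $\tilde\Omega(\sqrt{\Delta m})$.

For adaptive testers, we may assume $\Delta\le m^{2/3}/\lambda^{10}$, so that $n\ge m^{1/3}$. Take $u=\lfloor\sqrt{W/d^7}\rfloor\ge1$. Then $u^2d^7\le W\le n^3$ and $8M\le d^7\le W/u\le2\sqrt{Wd^7}\le n$. Proposition A.4 gives $\tilde\Omega(\Delta^{1/4}\sqrt m)$.

*Small degree.* For $4\le\Delta<\lambda^{10}$, it suffices to prove an adaptive bound of $\tilde\Omega(\sqrt m)$ for 4-regular multigraphs. Take $u=1$ and $W=d^7$.

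Replace each cube vertex of $H$, of degree $2p$ say, by a $p\times p$ torus. In each row $j$, subdivide one edge by a vertex $s_j$, and attach two of the original edges to $s_j$. The resulting graph $\hat H$ is 4-regular. Choose the least $t$ for which the wires contain at least half of its edges. Then $\hat H$ has $\Theta(nd^{16})$ edges, and we take the largest $d$ for which it has at most $m/2$.

We extend an orientation $y$ of $H$ to $\hat H$ as follows. First direct all rows and columns cyclically. Then consider each cube vertex that is balanced under $y$. Pair every $s_j$ whose two original edges both point in with an $s_k$ whose two original edges both point out. Reverse the directed path from $s_k$ to $s_j$ that follows row $k$, column $k$ and row $j$. These paths are edge-disjoint, and reversing them balances every vertex of the torus.

The extension maps Eulerian orientations to Eulerian orientations, and loaded orientations to $1/4$-far ones. Each of its entries is determined by $O(d^8)$ entries of $y$. By Proposition A.4, a one-sided tester for $\hat H$ needs $\Omega(\sqrt n/d^8)=\tilde\Omega(\sqrt m)$ queries. ∎

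**Proof of Corollary 3.5.** Take all reference directions from left to right, and set $y_e=1$ exactly for the selected edges. Perfect matchings are then the $b$-orientations for $b=B^Tz$, where $z_e=2/k-1$ for all $e$. The instance is $(k/2)$-complex, so Theorem 3.3 gives the upper bound.

For the lower bound, let $\hat H$ be the 4-regular graph above, with $\hat m$ edges. Create one node for each edge of $\hat H$ and two copies of each vertex. Join each edge node to the four copies of its endpoints. This bipartite graph is 4-regular and has $4\hat m$ edges.

Given an orientation, assign the incoming edges of each vertex alternately to its two copies, in a fixed order. Membership in the resulting edge set is determined by four queries. Eulerian orientations give perfect matchings. Conversely, every perfect matching defines an Eulerian orientation, and each reversal changes two selected edges. Hence a $1/4$-far orientation gives a $1/8$-far edge set. ∎

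### A.6 Proof of the Two-Sided Lower Bound

**Proof of Theorem 3.6.** Let $h$ be large and $\sigma=h^{-1/2}$.

*The graph.* Start with one arc. In each of $h$ rounds, replace every arc by two parallel directed paths of length two. The arcs of all stages form a 4-ary tree. Label the children of a node by $(a,c)\in\{-1,1\}^2$, where $a$ names the path and $c$ the position on it. Finally, replace each leaf arc by a bundle of $2h^2$ parallel edges. Then $m=2h^24^h$.

*Two distributions.* Give each inner node $v$ an independent uniform sign $\xi_v$. Put $\omega(\mathrm{root})=1/4$. For the child $(a,c)$ of $v$, put
$$\omega(\mathrm{child})=\omega(v)(1+\mathrm i\sigma\zeta),\qquad\zeta=\begin{cases}\xi_v\,a&\text{in case Y},\\ \xi_v\,ac&\text{in case N}.\end{cases}$$
All these complex numbers have modulus at most $\sqrt e/4<1/2$. For a leaf $x$, let $\beta_x=\operatorname{Im}\omega(x)$.

By telescoping, $\beta$ is a linear combination of vectors $\kappa_v$, one for each inner node. The vector $\kappa_v$ is supported on the leaves below $v$. Below the child $(a,c)$, it equals $a$ in case Y and $ac$ in case N.

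In case Y, each $\kappa_v$ is a circulation. In case N, it is the gradient of a function that changes linearly along the first half of each branch of $v$ and returns to zero along the second half. So $\beta$ is a circulation in case Y and a gradient in case N.

Round $h^2\beta$ to an integer vector $g$, changing each entry by at most $1$. In case Y we keep $g$ a circulation, using integrality of flows. Orient bundle $x$ uniformly at random with $h^2+g_x$ forward edges. In case Y, the resulting orientation $y$ is Eulerian.

*Distance in case N.* For a uniformly random leaf, the $h$ signs $\zeta$ on its path from the root are independent and uniform. As a polynomial in these signs, $\beta_x$ has $h$ linear coefficients equal to $\sigma/4$. By Parseval's identity, the mean of $\beta_x^2$ is at least $1/16$.

Extend $\beta$ to all edges of the bundles. Then $\langle y,\beta\rangle\ge m(1/16-h^{-2})$. Every Eulerian orientation is orthogonal to the gradient $\beta$, and one reversal changes the inner product by less than $1$. Hence $y$ is $1/20$-far.

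*Indistinguishability.* Consider an algorithm with $q\le\sqrt h/4$ distinct queries. Suppose that, given $\beta$, each answer in bundle $x$ is instead drawn independently with mean $\beta_x$. This changes the law of the transcript by $O(q^2/h^2)=o(1)$ in total variation.

Fix a set of at most $q$ edges and answers for them. Let $q_v$ count those below the node $v$. Let $p^{\mathrm Y}_v(\omega)$ and $p_v^{\mathrm N}(\omega)$ be the probabilities of the answers below $v$, given $\omega(v)=\omega$. We show by induction that
$$\big|\ln\big(p_v^{\mathrm Y}(\omega)/p_v^{\mathrm N}(\omega)\big)\big|\le3\sigma^2\binom{q_v}2.\tag{5}$$
At a leaf, the two probabilities are equal.

At an inner node, let $A_\pm$ be the product of the values $p^{\mathrm Y}$ of the two children with $c=1$, evaluated at $\omega(1\pm\mathrm i\sigma a)$. Define $C_\pm$ in the same way for $c=-1$. Let $q_A$ and $q_C$ count the queries below these two pairs of children. Then
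$$p_v^{\mathrm Y}=\tfrac12(A_+C_++A_-C_-).$$
By induction, $p_v^{\mathrm N}$ agrees with $\tfrac12(A_+C_-+A_-C_+)$ up to a factor $\exp\big(3\sigma^2\sum_w\binom{q_w}2\big)$, where $w$ ranges over the children of $v$.

With all lower signs fixed, flipping $\xi_v$ moves each $\beta_x$ by at most $2\sigma\sqrt e/4\le\sigma$. This changes the probability of each answer by a factor of at most $e^{2\sigma}$. Hence $A_\pm$ is proportional to $1\pm\theta_A$ with $|\theta_A|\le\sigma q_A$, and $C_\pm$ is proportional to $1\pm\theta_C$ with $|\theta_C|\le\sigma q_C$. Since $|\theta_A\theta_C|\le1/16$,
$$\left|\ln\frac{A_+C_++A_-C_-}{A_+C_-+A_-C_+}\right|=\left|\ln\frac{1+\theta_A\theta_C}{1-\theta_A\theta_C}\right|\le3\sigma^2q_Aq_C .$$
Now (5) follows from $q_Aq_C+\sum_w\binom{q_w}2\le\binom{q_v}2$.

At the root, the bound in (5) is at most $3/32$. It holds for every set of queries and answers, and hence for every transcript of an adaptive algorithm. The acceptance probabilities in the two cases thus differ by at most $3/32+o(1)<1/3$. So a tester needs more than $\sqrt h/4=\Omega(\sqrt{\log m})$ queries. ∎
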